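# On the Exactness of Alternate Minimization for Best Subset Selection in Linear Regression, with Application to Order Selection

Claude

*Autonomous unpublished manuscript*

**Abstract** Di Gangi, Lapucci, Schoen and Sortino minimize AIC, BIC and HQIC by alternating an $\ell_0$-penalized regression with an update of the variance. Their method can stop at a suboptimal model, which we call a trap. We determine how often traps occur. Let $N$ be the sample size, $P$ the number of features and $\alpha$ the penalty per parameter. For every dataset that is not fitted exactly, the number of traps, integrated over $1/\alpha$, is at most $P/N$, with equality if the least squares fit needs all features.

For fixed regressors, Gaussian errors, $2\le\alpha\le\log N$ and $\alpha P\le N/20$, the worst-case probability of a trap has order $\min\{1,\alpha^{3/2}P/N\}$ for orthonormal designs and $\min\{1,(\alpha P)^{3/2}/N\}$ for order selection. For arbitrary designs it is at most $15\alpha^{3/2}P^2/N$, and rank-deficient examples show that the threshold $P\approx\sqrt N$ is right up to logarithmic factors. For orthonormal designs with i.i.d. coefficients, fixed $\alpha$ and $P$ proportional to $N$, a nondegeneracy condition yields a geometric limit law for the number of traps. If $\kappa$ is its ratio, the run started from the full model is optimal with limiting probability $\sqrt{1-\kappa}$.

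**Keywords:** Alternate Minimization, Linear Regression, Subset Selection, Information Criteria

## 1 Introduction

This paper concerns two model choice problems in linear regression. In subset selection any set of features may be retained. In order selection the features are ordered and an initial segment is retained. In both cases one minimizes an information criterion, which adds a multiple of the model size to $N$ times the logarithm of the residual sum of squares.

### Alternate minimization of information criteria

Mixed integer optimization is an established tool for subset selection [3]. The logarithm in the criterion can be handled exactly by a conic reformulation [9], or by a fractional one solved with at most $P+1$ Newton steps [6].

Di Gangi et al. [4] proposed a simpler scheme, Alternate Minimization (AM), which minimizes in turn over the coefficients and over the variance. They proved finite termination, bounded the optimality gap by a quantity of order $\alpha^2P^2/N$, and gave an example in which the output is suboptimal. Yet AM matched the best value found, within tolerance, on 29 of their 30 regression problems. This raises a question that the gap bound does not answer: *how often is AM exactly optimal, and at which dimension does it cease to be?* We know of no earlier result on it.

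### Related iterations and techniques

With an $\ell_1$ penalty, a similar alternation computes the scaled Lasso [12], where joint convexity excludes traps. For orthonormal designs AM is close to recursive wavelet thresholding, whose convergence is studied in [1, 7]. The discontinuities of best subset fits under Gaussian noise appear in work on degrees of freedom [8, 13].

Some of our arguments have close precedents. The stability argument for arbitrary designs is in the spirit of the winner gap of Beier and Vöcking [2]. The second moment computation in Lemma 2 is of the kind used for Gaussian discrepancy in [14]. The use of symmetric excursion areas in Section 6 goes back to Sinai [11], and Vysotsky [15] found a related square root formula for exponential random walks.

### Outline of the contributions of this paper

Our starting point is an exact count of the traps. It shows that, on any dataset with $P\ll N$, AM is exact for most values of $\alpha$ in any fixed range. A prescribed $\alpha$, such as that of AIC, may still be a bad one. For Gaussian errors and fixed regressors we obtain the following worst-case probabilities of a trap, for large $N$, $2\le\alpha\le\log N$ and $\alpha P\le N/20$.

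| Problem | Upper bound | Sharpness |
|---|---|---|
| Subsets, orthonormal design | $\alpha^{3/2}P/N$ | up to a constant, when below 1 |
| Order selection, full rank | $2\alpha^{3/2}P^{3/2}/N$ | up to a constant, when below 1 |
| Subsets, any design | $15\alpha^{3/2}P^{2}/N$ | tends to 1 if $P\gg\sqrt N\log^3N$ |

No assumption is made on sparsity, signal strength or conditioning.

Section 2 recalls the method and Section 3 counts its traps. Sections 4 and 5 contain the upper and lower bounds. Section 6 derives the limit law for orthonormal designs.

## 2 Alternate Minimization for Subset and Order Selection

Let $X\in\mathbb R^{N\times P}$, $Y\in\mathbb R^N$ and $R(\beta)=\|Y-X\beta\|^2$. As in the analysis of [4], the intercept is omitted. The *size* $k(\beta)$ is $\|\beta\|_0$ in subset selection. In order selection it is the largest index of a nonzero coefficient, with $k(0)=0$. The problem is

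$$\min_\beta\ f(\beta)=N\log\frac{R(\beta)}N+\alpha\,k(\beta).\tag{1}$$

AIC, HQIC and BIC correspond to $\alpha=2$, $2\log\log N$ and $\log N$.

**Algorithm 1** (AM [4]). Given $\sigma^2>0$, repeat the following steps until two consecutive executions of step 1 return the same size.

1. Let $\beta$ be a global minimizer of $R(\beta)+\alpha\sigma^2k(\beta)$.
2. Set $\sigma^2=R(\beta)/N$.

Throughout, $a=N/\alpha$ and $R_k=\min\{R(\beta):k(\beta)\le k\}$, and we assume $R_P>0$. The runs *from the full model* and *from the empty model* start at $\sigma^2=R_P/N$ and $\sigma^2=R_0/N$.

Let $(\hat R_k)$ be the greatest convex minorant of $(R_k)_{k=0}^P$, and put

$$\Lambda_j=\hat R_{j-1}-\hat R_j,\qquad T_j=\hat R_j/\Lambda_j\in(0,\infty],\qquad K(\lambda)=\arg\min_k\,(R_k+\lambda k).$$

Then $\Lambda_1\ge\dots\ge\Lambda_P\ge0$. With $\Lambda_0=\infty$ and $\Lambda_{P+1}=0$, we have $K(\lambda)=\{k\}$ exactly when $\Lambda_{k+1}<\lambda<\Lambda_k$, and in that case $\hat R_k=R_k$.

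Call $\alpha$ *regular* if the values $f_k=N\log(R_k/N)+\alpha k$ are distinct and no $R_k/a$ or $\hat R_k/a$ equals some $\Lambda_j$. All but finitely many $\alpha$ are regular. For regular $\alpha$, let $\Psi(k)$ be the only element of $K(R_k/a)$. A size $k$ is *stable* if $\Psi(k)=k$. A *trap* is a stable size that does not minimize $f_k$, and $\nu=\nu(\alpha)$ is the number of traps.

## 3 Counting the Traps

**Proposition 1** *For every dataset with $R_P>0$, the following statements hold, with $\alpha$ regular in (a) and (b).*

*(a) The possible output sizes of Algorithm 1 are the stable sizes, and the optimal size is one of them. The runs from the full and the empty model end at the largest and the smallest stable size. Hence these two runs agree if and only if $\nu=0$, and then every run solves (1).*

*(b) $\nu(\alpha)=\#\{j\in\{1,\dots,P\}:\ a-1<T_j<a\}$.*

*(c) If $k^\star$ is the least $k$ with $R_k=R_P$, then*
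$$\int_0^\infty\nu(1/t)\,dt=\frac{k^\star}{N}\le\frac PN .$$

*(d) If $1/\alpha$ is drawn uniformly from an interval of length $\delta$, then with probability at least $1-P/(N\delta)$ every run solves (1) for the drawn $\alpha$.*

*Proof* (a) A minimizer of $R(\beta)+\lambda k(\beta)$ has a size $k\in K(\lambda)$ and residual $R_k$. After the first step, the sizes therefore follow the iteration $k\mapsto\Psi(k)$. Both $R_k$ and $K(\lambda)$ are nonincreasing, so $\Psi$ is nondecreasing. Every orbit is thus monotone and ends at a fixed point, and the orbits of $P$ and $0$ end at the extreme ones. A stable $k$ is returned from $\sigma^2=R_k/N$.

With $\lambda=R_k/a$, concavity of the logarithm gives
$$f_j-f_k\le\frac N{R_k}\big[(R_j+\lambda j)-(R_k+\lambda k)\big].$$
Hence the optimal size is stable.

(b) A size $k$ is stable if and only if $a\Lambda_{k+1}<\hat R_k<a\Lambda_k$. Therefore
$$1+\nu=\sum_{k=0}^P\big(\mathbf 1[\hat R_k<a\Lambda_k]-\mathbf 1[\hat R_k<a\Lambda_{k+1}]\big)=1+\sum_{j=1}^P\mathbf 1[\hat R_j<a\Lambda_j<\hat R_{j-1}].$$
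Now use $\hat R_{j-1}=\hat R_j+\Lambda_j$.

(c) Exactly $k^\star$ of the $\Lambda_j$ are positive. By (b), each contributes to $\nu(1/t)$ the indicator of an interval of length $1/N$.

(d) Apply Markov's inequality and (c). ∎

The proof uses only $R_0\ge\dots\ge R_P>0$. It therefore allows an intercept and side constraints, provided the minima $R_k$ exist and step 1 is solved exactly. In particular, it applies to the conditional likelihood of autoregressions fitted on a common sample.

*Example 1* In the counterexample of [4], $N=3$, $\alpha=2$ and $(R_0,R_1,R_2)\approx(300,\,178.02,\,63.08)$. Thus $a=1.5$, $T_1\approx1.459$ and $T_2\approx0.549$, so $\nu=2$. Besides the trap of size 1 reported there, the empty model is a trap too.

## 4 Upper Bounds for Gaussian Errors

From now on we make the following assumption.

**Assumption 1** *The matrix $X$ is deterministic, $1\le P<N$, and $Y=X\beta^\circ+\varepsilon$ with $\varepsilon\sim\mathcal N(0,I_N)$.*

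Unit variance is no restriction, since $\nu$ is invariant under scaling of $Y$.

Let $y$ be the projection of $Y$ on the column space of $X$, and put $\mu=X\beta^\circ$ and $W=R_P$. Then $W\sim\chi^2_{N'}$, where $N'=N-\operatorname{rank}X$, and $W$ is independent of $y$. The numbers $r_k=R_k-W$ depend only on $y$.

Given $W=w>0$, any fixed $\alpha$ is almost surely regular. Indeed, irregularity implies one of finitely many equations $cw+Q(y)=0$, with $c\ne0$ and $Q$ a quadratic form.

We consider the supremum of $\Pr(\nu\ge1)$ over $\beta^\circ$ and $X$ in three classes:

- $\pi_{\rm orth}$, for subset selection with orthonormal columns;
- $\pi_{\rm ord}$, for order selection with full column rank;
- $\pi_{\rm gen}$, for subset selection with arbitrary $X$.

In the first two classes, $y_i\sim\mathcal N(\mu_i,1)$ denote the independent coordinates of $y$ in the Gram–Schmidt basis of the columns. In order selection, $r_k=\sum_{i>k}y_i^2$. In the orthonormal case the $\Lambda_j$ are the sorted $y_i^2$, and the stable sizes correspond, through $u=R_k/a$, to the solutions of

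$$au=W+\sum_i y_i^2\,\mathbf 1[y_i^2<u].\tag{2}$$

**Proposition 2** *Let $\alpha\ge1$ and $\alpha P\le N/20$. Then*

*(a) $\pi_{\rm orth}\le\alpha^{3/2}P/N$;*

*(b) $\pi_{\rm ord}\le2\alpha^{3/2}P^{3/2}/N$;*

*(c) $\pi_{\rm gen}\le15\alpha^{3/2}P^2/N$.*

*Proof* We condition on $W=w$ and average at the end of each part, using $\mathbb EW\le N$. Put
$$a_0=a-P\ge0.95a,\qquad \rho^2=Pw/a_0 .$$

**(a)** Let $n_I(a')$ be the number of solutions of (2), with $a'$ in place of $a$ and the sum restricted to $i\in I$. Let $\bar n_j$ be the supremum of $\mathbb E\,n_I(a')$ over $|I|=j$ and $a'\ge a_0+j$. In this range every solution satisfies $u\le w/a_0$.

By Proposition 1(b), $n_I(a')-1$ counts the $i\in I$ for which $h_i(y_i^2)\in(a'-1,a')$, where
$$h_i(u)=\frac1u\Big(w+\sum_{l\in I\setminus\{i\}}y_l^2\,\mathbf 1[y_l^2<u]\Big).$$
Between its jumps, $h_i'=-h_i/u$. The density $q_i$ of $y_i^2$ satisfies $q_i(u)\le(2\pi u)^{-1/2}$. Given the other coordinates, a change of variables shows that $i$ is counted with probability
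$$\int_{a'-1}^{a'}\ \sum_{u:\,h_i(u)=t}\frac{u\,q_i(u)}t\,dt\ \le\ \zeta\int_{a'-1}^{a'}n_{I\setminus\{i\}}(t)\,dt,\qquad \zeta=\sqrt{\frac{w}{2\pi a_0^3}} .$$
Hence $\bar n_j\le1+P\zeta\,\bar n_{j-1}$, with $\bar n_0=1$. If $P\zeta\le1/2$, this gives $\Pr(\nu\ge1)\le\bar n_P-1\le2P\zeta$. The bound $\Pr(\nu\ge1)\le2P\zeta$ is trivial otherwise. Averaging over $W$ proves (a), since $\sqrt{2/\pi}<0.95^{3/2}$.

**(b)** We differentiate a bounded function along a vector field chosen so that the derivative dominates $\nu$. Let
$$G(y)=\sum_{j=1}^P\min\{1,(a-T_j)_+\}\in[0,P].$$
Replacing $\Lambda_j$ by $\max\{\Lambda_j,w/a\}$ in $T_j$ does not change $G$. So $G$ is locally Lipschitz, with a gradient of polynomial growth.

Let $\chi$ equal 1 on $[0,\rho^2]$, vanish beyond $2\rho^2$, and be linear in between. Define $v_i(y)=y_i\,\chi(r_{i-1})$. We claim that, almost everywhere,
$$\langle\nabla G,v\rangle\ge2a_0\,\nu.\tag{3}$$

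For almost every $y$, the vertex set of $\hat R$ is locally constant, and only the $\nu$ terms with $a-1<T_j<a$ have nonzero gradient. Consider such a $j$. Since $\hat R_j-w\le(P-j)\Lambda_j$, we have $w/\Lambda_j>a_0$. Let $k$ be the last vertex before $j$. Then $r_k\le P\Lambda_j<\rho^2$, so $v_i=y_i$ for all $i>k$.

Locally, $\Lambda_j$ and $\hat R_j-w$ are quadratic forms in $(y_i)_{i>k}$. By homogeneity, the derivative of $T_j$ along $v$ is $-2w/\Lambda_j<-2a_0$. This proves (3).

Put $\delta=\langle y-\mu,v\rangle-\operatorname{div}v$. Gaussian integration by parts [10, §1.3] gives
$$\mathbb E\langle\nabla G,v\rangle=\mathbb E[(G-P/2)\,\delta],\qquad \mathbb E\delta^2=\mathbb E\|v\|^2+\mathbb E\sum_{i,l}\partial_iv_l\,\partial_lv_i .$$
The $y_i^2$ with $r_{i-1}\le2\rho^2$ sum to at most $2\rho^2$, so $\|v\|^2\le2\rho^2$. The Jacobian of $v$ is triangular, with diagonal entries $\chi(r_{i-1})+2y_i^2\chi'(r_{i-1})$. The two summands have opposite signs, so the double sum is at most $P+16$. By (3) and the Cauchy–Schwarz inequality,
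$$\mathbb E\nu\le\frac{P}{4a_0}\sqrt{2\rho^2+P+16}.$$
The mean of $\rho^2$ over $W$ is at most $\alpha P/0.95$, and (b) follows from Jensen's inequality.

**(c)** We construct an injective map, close to the identity, whose image contains only data without traps. Put $\theta=\alpha P/N$ and $\tau=5\theta\le1/4$.

For $z$ in the column space, let $k(z)$ be the least size of a $\beta$ with $X\beta=z$. Call $z$ a *stable fit* for $y$ if it minimizes $\|y-z'\|^2+\lambda k(z')$ over $z'$, for $\lambda=(w+\|y-z\|^2)/a$. Distinct stable sizes give distinct stable fits. Comparison with $z'=y$ shows that a stable fit has $\|y-z\|^2\le\lambda P$, that is, $\|y-z\|\le\rho$.

Given $y$, let $z$ minimize
$$\frac a{1-\tau}\log\big(w+(1-\tau)^2\|y-z\|^2\big)+k(z).$$
Then $z$ is the projection of $y$ on the span of a set $S$ of columns. We break ties by a fixed order of these sets. Put
$$e=y-z,\qquad y'=y-\tau e,\qquad r=\|y'-z\|^2,\qquad\lambda=(w+r)/a.$$
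By concavity of the logarithm, $z$ minimizes $\|y-z'\|^2+\frac\lambda{1-\tau}k(z')$. For any $z'$, writing $r'=\|y'-z'\|^2$, we get
$$r'-r=(1-\tau)\big(\|y-z'\|^2-\|y-z\|^2\big)+\tau\|z-z'\|^2\ \ge\ \lambda\big(k(z)-k(z')\big)+\tau\|z-z'\|^2.\tag{4}$$
Thus $z$ is a stable fit for $y'$.

Suppose that $z'\ne z$ is another one, and let $\Delta=k(z')-k(z)$. Then $r-r'\ge\Delta(w+r')/a$. Adding (4) gives
$$\tau\|z-z'\|^2\le(r-r')\Delta/a.$$
Stability of the fit of larger size gives $|r-r'|\ge|\Delta|w/a$. Both residuals have norm at most $\rho$, so $|r-r'|\le2\rho\|z-z'\|$. Together these imply
$$\tau\le\frac{4\rho^2}w=\frac{4\theta}{1-\theta}<5\theta,$$
a contradiction.

So $z$ is the only stable fit for $y'$. In particular $y'$ determines $z$, and hence $y$, so the map $y\mapsto y'$ is injective. On the region where $S$ is chosen, it is linear with determinant at least $(1-\tau)^P$. Changing variables on each region,
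$$\Pr(\nu=0)\ge(1-\tau)^P\,\mathbb E\exp\Big(\tau\langle y-\mu,e\rangle-\tfrac12\tau^2\|e\|^2\Big).$$
Here $\|e\|^2\le\rho^2/(1-\tau)^2\le2\theta w$ and $\mathbb E\|y-\mu\|\le\sqrt P$. Jensen's inequality yields
$$\Pr(\nu\ge1)\le\tau P+\tau\sqrt{2\theta wP}+\tau^2\theta w.$$
With $x=\alpha^{3/2}P^2/N$, the average over $W$ is at most $5x+5\sqrt2\,x+25x^2$. This is below $15x$ whenever $15x\le1$, and the claim is trivial otherwise. ∎

## 5 Lower Bounds

In this section
$$2\le\alpha\le\log N,\qquad P\le N/4,\qquad \bar\lambda=N'/a\in[3\alpha/4,\alpha].\tag{5}$$
All implied constants are absolute. We use the following consequence of the formula for the normal density. If $g\sim\mathcal N(m,1)$ with $m\ge1$, then the density of $g^2$ is at least $c/m$ wherever $|\sqrt u-m|\le C$, with $c>0$ depending only on $C$.

### 5.1 Matching rates

**Proposition 3** *There is an absolute constant $c>0$ such that, under (5) and for all large $N$,*

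*(a) $\pi_{\rm orth}\ge c\min\{1,\alpha^{3/2}P/N\}$;*

*(b) $\pi_{\rm ord}\ge c\min\{1,\alpha^{3/2}P^{3/2}/N\}$.*

*Proof* We work with the last $Q\le P$ coordinates, relabeled $y_1,\dots,y_Q$, and let the means of the others tend to infinity. The stable models of the reduced problem, with the other $P-Q$ features added, are then stable in the whole problem with probability tending to 1.

**(a)** Take $Q=\min\{P,\lfloor c_0N/\alpha^{3/2}\rfloor\}$ for a small constant $c_0\le1/2$, and $\mu_i=\sqrt{\bar\lambda}$ for $i\le Q$. Condition on $W=w$ with $|w-N'|\le2\sqrt N$. Such values have probability at least $1/2$.

For any subset of the $Q$ coordinates, each solution $u$ of (2) lies in $[w/a,\,w/(a-Q)]$. The interval $J(u)=(u,\,ua/(a-1))$ then has length of order $\alpha^2/N$, and the square roots of its points equal $\sqrt{\bar\lambda}+O(1)$. For fixed $u$ in this range, therefore,
$$c_1\alpha^{3/2}/N\le\Pr\big(y_i^2\in J(u)\big)\le c_2\alpha^{3/2}/N,$$
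with $c_1,c_2>0$ independent of $c_0$.

Let $u_i$ be the least solution when coordinate $i$ is omitted, and let $E_i=\{y_i^2\in J(u_i)\}$. On $E_i$, the number $u_i$ is also the least solution with all $Q$ coordinates. Just to the right of $y_i^2$, the left side of (2) is below the right side, because $ay_i^2<au_i+y_i^2$. Their difference has only downward jumps and tends to $+\infty$, so a second solution exists.

On $E_i\cap E_l$, both $y_i^2$ and $y_l^2$ lie in $J(u)$, where $u$ is the least solution with both coordinates omitted. With $x=\alpha^{3/2}Q/N\le c_0$, Bonferroni's inequality gives
$$\Pr\Big(\bigcup_i E_i\Big)\ge c_1x-c_2^2x^2/2\ge c_1x/2$$
for small $c_0$.

**(b)** Take $Q=\min\{P,\lfloor N^{2/3}/\alpha\rfloor\}$, $\mu_i=0$ for $i<Q$, and $\mu_Q^2=(\bar\lambda-1)Q+1\asymp\alpha Q$. Put $S_k=\sum_{i\le k}y_i^2$.

The averages $S_k/k$, $k<Q$, form a nonnegative reversed martingale of mean 1. By the maximal inequality, they are all at most $4/3$ with probability at least $1/4$. By Chebyshev's inequality, with probability at least $1/8$ we have in addition
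$$|S_{Q-1}-Q+1|\le6\sqrt Q,\qquad|W-N'|\le6\sqrt N.$$
These events do not involve $y_Q$. For large $N$ they imply $\lambda_0:=W/a\ge4/3$.

Suppose also that
$$\lambda_0Q<S_Q<\lambda_0Q(1+Q/a).\tag{6}$$
Then $S_Q-S_k>\lambda_0(Q-k)$ for $k<Q$, so size $Q$ is stable. With $\lambda_1=(W+S_Q)/a>\lambda_0(1+Q/a)$, we have $S_k<\lambda_1k$ for $1\le k\le Q$, so size 0 is stable too.

Condition (6) places $y_Q^2$ in an interval of positive numbers whose length has order $\alpha^2Q^2/N$. Its points differ from $\mu_Q^2$ by
$$O\big(\sqrt Q+\alpha Q/\sqrt N+\alpha^2Q^2/N\big)=O(\mu_Q).$$
Its probability is therefore at least a constant times $(\alpha Q)^{3/2}/N$. ∎

### 5.2 Failure above the thresholds

**Proposition 4** *Let $N\to\infty$ under (5). In each of the following cases there are instances satisfying Assumption 1 on which the optimality gap of the run from the full model tends to infinity in probability.*

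*(a) Order selection with full rank, if $\alpha P/N^{2/3}\to\infty$. In particular, $\pi_{\rm ord}\to1$.*

*(b) Subset selection with rank-deficient designs allowed, if $P/(\sqrt N\log^3N)\to\infty$. In particular, $\pi_{\rm gen}\to1$. With probability tending to 1, the gap is at least $c\,\alpha^2P^2/(N\log^6N)$ for an absolute $c>0$.*

Part (b) shows that the order $\alpha^2P^2/N$ of the gap bound in [4] is attained, up to logarithms, even with Gaussian errors. We need two lemmas. Below, "w.h.p." means with probability tending to 1.

**Lemma 1** *Consider a sequence of instances satisfying (5), and integers $k,\Delta$ such that $\eta=\Delta/a\to0$ and $\eta\sqrt N\to\infty$. Put $\lambda=\bar\lambda(1+\eta/8)$. Suppose that w.h.p.*

*(i) $r_k\le\bar\lambda\Delta(1+\eta/3)$;*

*(ii) every $j\in K(\lambda)$ has $j\ge k+\Delta$ and $r_j\le1$.*

*Then w.h.p. the run from the full model has gap at least $N\eta^2/7$.*

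*Proof* We have $W=N'(1+o_p(\eta))$. For $j\in K(\lambda)$, it follows that w.h.p. $R_j\le W+1<a\lambda$. Thus $\Psi(j)\ge j$, and the run never visits a size below $j$. Since $\alpha\Delta=N\eta$ and $\bar\lambda\Delta=N'\eta$, its final value exceeds $f_k$ by at least
$$\alpha\Delta-N\log(1+r_k/W)\ \ge\ N\eta^2\Big(\frac12-\frac13-o_p(1)\Big).\qquad∎$$

To apply Lemma 1 with $\Delta$ close to $\sqrt N$, we need a large residual $r_k$ that hardly fluctuates with the noise. The squared distance to an exponentially large random set of points has this property.

Let $d\to\infty$ and put
$$\ell=\lceil10\log_2d\rceil,\qquad n=d\ell,\qquad\Delta=\lfloor d/(8\ell)\rfloor .$$
For $V\in\mathbb R^{d\times n}$ and $\xi\in\mathbb R^d$, let $D_j$ be the least squared distance from $\xi$ to the affine spaces
$$V_{J^c}x+\operatorname{span}(V_J,\ I_{J'}),\qquad x\in\{\pm1\}^{J^c},\quad|J|+|J'|=j.$$
Here subscripts select columns, and $I$ is the $d\times d$ identity matrix.

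**Lemma 2** *Let $1\le D\le d$ and $\xi\sim\mathcal N(0,I_d)$. There are deterministic matrices $V$ for which, w.h.p.,*
$$D_0\le D\Big(1+\frac1\Delta\Big),\qquad D_j\ge D\Big(1-\frac{j+1}{2\Delta}\Big)\quad(0\le j<\Delta).$$

*Proof* Let $\omega_d$ be the volume of the unit ball, and put $A=2^\ell\omega_d^{1/d}$ and $s^2=A^2D/(2\pi)$. Then $2^n\omega_d=A^d$ and $d^9\le A\le4d^{10}$. Give $V$ independent $\mathcal N(0,s^2/n)$ entries. By Fubini's theorem, it suffices to prove the claims w.h.p. over $V$, uniformly in $\|\xi\|^2\le2d$.

*Lower bounds.* Fix $J$, $J'$ and $x$, and condition on $V_J$. The span has dimension $j$ almost surely. The vector $V_{J^c}x$ is isotropic Gaussian, with coordinate variance at least $s^2(1-j/n)$. Project it on the orthogonal complement of the span and bound its density by the maximum. A union bound gives, for $0<t<1$,
$$\Pr(D_j\le tD)\le(n+d)^j\,\frac{\omega_{d-j}}{\omega_d}\,A^j\,(1-j/n)^{-d/2}\,t^{(d-j)/2}\le d^{13j}\,t^{d/4}.$$
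We used $\omega_{d-j}/\omega_d\le d^j$ and $(1-j/n)^{-d/2}\le e^j$. Now $d/(8\Delta)\ge\ell\ge14\log d$. For $t=1-(j+1)/(2\Delta)$ the bound is thus at most $d^{-j-14}$, and its sum over $j$ tends to 0.

*Upper bound.* Let $U$ count the $x\in\{\pm1\}^n$ with $\|Vx-\xi\|^2\le D(1+1/\Delta)$, and put $B=(1+1/\Delta)^{d/2}\to\infty$. Since $s^2\gg d$, we have $\mathbb EU=(1-o(1))B$.

If $\zeta=\langle x,x'\rangle/n\ne\pm1$, the joint density of $(Vx,Vx')$ is at most $(2\pi s^2)^{-d}(1-\zeta^2)^{-d/2}$. Hence
$$\mathbb EU^2\le2B+B^2\,\mathbb E\big[(1-\zeta^2)^{-d/2};\,|\zeta|<1\big],$$
where $\zeta$ is now the mean of $n$ independent signs. The range $|\zeta|\le1/2$ contributes at most $\mathbb Ee^{d\zeta^2}\le(1-2d/n)^{-1/2}\to1$ to the last expectation. The remaining range contributes at most $2e^{-n/8}n^{d/2}\to0$, by Hoeffding's inequality. Thus $\Pr(U>0)\ge(\mathbb EU)^2/\mathbb EU^2\to1$. ∎

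*Proof of Proposition 4* In both parts we use the notation of Lemma 1 and set $D=\bar\lambda\Delta(1+\eta/4)$.

**(a)** Let $\Delta=\min\{P,\lfloor N^{3/4}\rfloor\}$ and $k=P-\Delta$. Then $\eta\to0$ and $\eta\sqrt N\to\infty$. Take $\mu_P^2=D-\Delta$ and $\mu_i=0$ for $k<i<P$. If $k>0$, take $\mu_k$ so large that w.h.p. $K(\lambda)$ contains no size below $k$.

We have $r_k=D+O_p(\sqrt{\alpha\Delta})$. The hypothesis gives $\sqrt{\alpha\Delta}=o(\bar\lambda\Delta\eta)$, which proves (i). For $0\le j<\Delta$,
$$r_{k+j}-\lambda(\Delta-j)=(r_k-\lambda\Delta)-\sum_{i=k+1}^{k+j}(y_i^2-\lambda).$$
The first term is $\bar\lambda\Delta\eta\,(1/8+o_p(1))$, which tends to infinity. The sums are bounded above by $O_p(1)$ uniformly in $j$, because $\lambda\ge3/2$. So $K(\lambda)=\{P\}$ w.h.p., and Lemma 1 applies.

**(b)** Choose the largest $d$ with $7d\ell^2\le P$. Then $\Delta\asymp P/\log^3N$, so $\Delta/\sqrt N\to\infty$. For large $N$ we have $\alpha\le\ell$, whence $\eta\to0$ and $1\le D\le d$. Take $V$ from Lemma 2.

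Put $h_l=2^{l-1}/d$ for $1\le l\le\ell$. The sums $\sum_l\pm h_l$ approximate every number in $[-d^9,d^9]$ within $1/d$.

*Step 1: an auxiliary problem.* For $x\in\mathbb R^n$, $u\in\mathbb R^{d\times\ell}$ and $t\in\mathbb R$, define a fit and a cost by
$$Z=Vx+\Big(\sum_lh_lu_{il}\Big)_{i\le d},$$
$$C=\sum_i\big(\mathbf 1[x_i\ne1]+\mathbf 1[x_i\ne-1]\big)+\sum_{i,l}\big(\mathbf 1[u_{il}\ne t]+\mathbf 1[u_{il}\ne-t]\big)+(n-\Delta)\mathbf 1[t\ne1].$$
Let $\Gamma_j=\min\{\|\xi-Z\|^2:\ C\le2n-\Delta+j\}$.

If $t\ne0$, then $C\ge2n$. If $t=0$, then
$$C=2n-\Delta+\#\{i:x_i\ne\pm1\}+2\|u\|_0.$$
Consequently,
$$\Gamma_j=\infty\ \ (j<0),\qquad\Gamma_0=D_0,\qquad\Gamma_j\ge D_j\ \ (0\le j<\Delta).\tag{7}$$
Moreover, $\Gamma_\Delta\le1/d$ whenever $D_0\le2d$. To see this, keep the best sign vector $x$, set $t=1$, and choose $u_{il}=\pm1$ to approximate $\xi-Vx$. The cost is $2n$.

*Step 2: realization as a regression.* Use the coordinates $b=(x_i-1,\ u_{il}-t,\ t-1)\in\mathbb R^{2n+1}$. Then
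$$C=\|b\|_0+\#\{i\le m:\varphi_i(b)\ne0\}$$
for a list of $m=3n-\Delta-1$ affine forms $\varphi_i$, with repetitions.

Introduce further coefficients $p^\pm_{il}$ for $i\le m$ and $l\le\ell$. For a large $M$, consider the regression whose residual sum of squares is
$$\|\xi-Z(b)\|^2+\sum_i\Big(\xi'_i-M\varphi_i(b)-\sum_lh_l(p^+_{il}-p^-_{il})\Big)^2+\sum_{i,l}\Big(\xi''_{il}-M(p^+_{il}+p^-_{il}-1)\Big)^2+W.$$
Here $\xi,\xi',\xi''$ are the standard Gaussian errors of the displayed rows, and the constant terms form their means. There are at most $7d\ell^2$ columns. We pad $X$ to size $N\times P$ with zero columns and with zero rows of mean zero. The displayed rows of $X$ are linearly independent. Hence the mean lies in the column space, Assumption 1 holds, and the zero rows contribute $W$.

Put $k=m\ell+2n-\Delta$. We claim that, for fixed errors with $\max_i|\xi'_i|\le d^9$ and for $-1\le j\le\Delta$,
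$$\Gamma_j\le\liminf_{M\to\infty}r_{k+j}\le\limsup_{M\to\infty}r_{k+j}\le\Gamma_j+m/d^2.\tag{8}$$

For the upper bound, fix $b$. For each $i$, choose signs such that $\sum_l\pm h_l$ approximates $\xi'_i$. In each pair $p^\pm_{il}$, use only the coefficient with the chosen sign, and give it the value $1+\xi''_{il}/M$. The terms indexed by $(i,l)$ vanish. If $\varphi_i(b)=0$, the term indexed by $i$ is at most $d^{-2}+o(1)$. If $\varphi_i(b)\ne0$, use both coefficients of the pair $(i,1)$ to make the terms $i$ and $(i,1)$ vanish. The total size is at most $m\ell+C(b)$.

For the lower bound, suppose that the lower limit is finite. Take a sequence of values of $M$ attaining it, along which the minimizers have a common support. Every pair must contain a nonzero coefficient. Let $L$ be the set of $i$ for which some pair $(i,l)$ contains two. Then
$$\|b\|_0+|L|\le2n-\Delta+j.$$
For $i\notin L$, the nonzero $p^\pm_{il}$ equal $1+O(1/M)$, and so $\varphi_i(b)=O(1/M)$. The equations $\varphi_i=0$, $i\notin L$, form a fixed linear system on the coordinate subspace supporting $b$. Since it has approximate solutions with error $O(1/M)$, it has an exact solution $\tilde b$ with $\|\tilde b-b\|=O(1/M)$. Finally $C(\tilde b)\le\|b\|_0+|L|$, and (8) follows.

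*Step 3: application of Lemma 1.* By (7), (8) and Lemma 2, we can fix $M=M(N)$ so large that w.h.p.
$$r_{k-1}>\lambda P,\qquad r_k\le D+O(\alpha),\qquad r_{k+\Delta}\le1,$$
$$r_{k+j}\ge D-\frac{jD}{2\Delta}-O(\alpha)\qquad(0\le j<\Delta).$$
Since $\Delta^2/N\to\infty$, we have $\alpha=o(\bar\lambda\Delta\eta)$. This gives (i).

At penalty $\lambda$, the full model beats every size below $k$. For $0\le j<\Delta$, the inequality $\lambda\ge D/(2\Delta)$ gives
$$r_{k+j}+\lambda j\ \ge\ D-O(\alpha)\ >\ 1+D-\bar\lambda\Delta\eta/8\ \ge\ r_{k+\Delta}+\lambda\Delta.$$
This gives (ii). By Lemma 1, the gap is w.h.p. at least $\alpha^2\Delta^2/(7N)$. ∎

## 6 The Limit Law for Orthonormal Designs

For orthonormal designs and fixed $\alpha$, the critical regime is $P\asymp N$. There the success probability can be computed exactly.

Let $P/N\to\gamma\in(0,1)$, and draw the $\beta^\circ_i$ independently from a fixed law, independently of the errors. Pure noise is included. The $y_i^2$ are then i.i.d., with a density $q$ that is positive and continuous on $(0,\infty)$.

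**Assumption 2** *The equation*
$$\frac u\alpha=1-\gamma+\gamma\int_0^ux\,q(x)\,dx\tag{9}$$
*has exactly one positive solution $u^\star$, and $\kappa:=\alpha\gamma\,u^\star q(u^\star)<1$.*

**Proposition 5** *In this setting, under Assumption 2:*

*(a) $\Pr(\nu=j)\to(1-\kappa)\kappa^j$ for every $j\ge0$.*

*(b) The run from the full model solves (1) with probability tending to $\sqrt{1-\kappa}$. The same holds for the run from the empty model.*

*(c) Both runs fail with probability tending to $(1-\sqrt{1-\kappa})^2$.*

*Proof* We first reduce the problem to one about a Poisson process.

*Localization.* Divided by $N$, the two sides of (2) converge in probability to those of (9), uniformly on bounded intervals. For $u\ge U$, the right side of (2) divided by $u$ is at most $W/U+\sum_i\min\{1,y_i^2/U\}$. For a large constant $U$, this is w.h.p. less than $a$. Hence all solutions of (2) are $u^\star+o_p(1)$.

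*Local limit.* Let $u_0$ be the least solution, and let $x_1<x_2<\dots$ be the values $y_i^2$ above it. Condition on $W$ and on the indices and values of the $y_i^2$ below $u_0$. These determine $u_0$, and the remaining values are i.i.d. with density proportional to $q$ on $(u_0,\infty)$. By the Glivenko–Cantelli theorem, their number is $(1+o_p(1))P\int_{u_0}^\infty q$. The points
$$s_i=a(x_i-u_0)/u_0$$
therefore converge in distribution to a Poisson process of rate $\kappa$. Let $\Pi$ be its counting function.

Deleting $k$ further features from the model of $u_0$ gives a residual $au_k$, where
$$u_k=u_0\Big(1+\frac ka+\frac1{a^2}\sum_{i\le k}s_i\Big).$$
This model is stable if and only if $x_k<u_k<x_{k+1}$. In the limit the condition becomes $\Pi(k)=k$. Its criterion value exceeds that of the model of $u_0$ by
$$N\log\frac{u_k}{u_0}-\alpha k=\frac\alpha a\big(A_k+o_p(1)\big),\qquad A_k=\sum_{i\le k}s_i-\frac{k^2}2 .\tag{10}$$

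*Large $k$.* Fix a small $\epsilon>0$. W.h.p. all solutions are within $\epsilon$ of $u^\star$. Stability of the $k$-th model then requires at least $k$ points in
$$\big(u_0,\ \min\{u^\star+\epsilon,\ u_0+k(u^\star+\epsilon)/a\}\big).$$
Conditionally, this count is binomial. On an event of probability tending to 1, its mean is at most $\kappa'k$ for all $k$, with a constant $\kappa'<1$. By Chernoff's bound, a stable model with $k>k_0$ exists with probability $O(e^{-ck_0})+o(1)$, for some $c>0$. Thus $\nu$ and the position of the optimum among the stable models can be computed in the limit process, where ties have probability zero.

(a) In the limit, $\nu$ is the number of returns to zero of the random walk $k-\Pi(k)$. It is geometric by the Markov property. The classical tree function identity gives
$$\mathbb E(1+\nu)=\sum_{k\ge0}e^{-\kappa k}\frac{(\kappa k)^k}{k!}=\frac1{1-\kappa}.$$
So the return probability is $\kappa$.

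(b) At a return time $k$ we have $A_k=\int_0^k(s-\Pi(s))\,ds$. Given $\nu=j$, the values $A_k$ at the successive returns are therefore the partial sums of $j$ i.i.d. excursion areas.

The reflection $s\mapsto k-s$ preserves the Poisson process on $(0,k)$ and the event that the first return occurs at $k$. It changes the sign of $A_k$. So the areas have a symmetric continuous law.

The Sparre Andersen theorem [5, Ch. XII] states that the first $j$ partial sums of i.i.d. symmetric continuous variables are all positive with probability $\binom{2j}j4^{-j}$. By Proposition 1(a), the run from the full model ends at $u_0$. By (10), it is optimal with limiting probability
$$\sum_{j\ge0}(1-\kappa)\kappa^j\binom{2j}j4^{-j}=\sqrt{1-\kappa}.$$
The run from the empty model ends at the last return. Reversing the order and the signs of the areas gives the same probability.

(c) Both runs succeed exactly when $\nu=0$. By inclusion and exclusion, both fail with limiting probability $1-2\sqrt{1-\kappa}+(1-\kappa)$. ∎

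*Example 2* For AIC and pure noise, $uq(u)\le(2\pi e)^{-1/2}<1/2$, so Assumption 2 holds for every $\gamma\in(0,1)$. At $\gamma=1/2$ one finds $u^\star\approx1.26$ and $\kappa\approx0.24$. With half as many features as observations, each of the two runs finds the AIC optimum with limiting probability about $0.87$. The better of the two finds it with limiting probability about $0.98$.

## 7 Conclusions

On every dataset, the traps of Alternate Minimization occupy a total length of at most $P/N$ on the axis of $1/\alpha$. Their absence can be checked by comparing the runs from the full and the empty model. For AIC, HQIC and BIC with Gaussian errors, exactness persists, up to logarithmic factors, until $P\approx N$ for orthonormal designs, $P\approx N^{2/3}$ for order selection, and $P\approx N^{1/2}$ for arbitrary designs. None of these exponents can be improved.

Two limitations remain. For arbitrary designs, the upper and lower thresholds differ by a power of $\log N$, and the lower bound uses rank-deficient matrices. For autoregressive time series, Proposition 1 applies, but the results for a prescribed $\alpha$ assume fixed regressors and do not cover lagged ones.

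## References

1. A. Azzalini, M. Farge, and K. Schneider. Nonlinear wavelet thresholding: a recursive method to determine the optimal denoising threshold. *Applied and Computational Harmonic Analysis*, 18:177–185, 2005.
2. R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing*, 35(4):855–881, 2006.
3. D. Bertsimas, A. King, and R. Mazumder. Best subset selection via a modern optimization lens. *The Annals of Statistics*, 44(2):813–852, 2016.
4. L. Di Gangi, M. Lapucci, F. Schoen, and A. Sortino. An efficient optimization approach for best subset selection in linear regression, with application to model selection and fitting in autoregressive time-series. *Computational Optimization and Applications*, 74:919–948, 2019.
5. W. Feller. *An Introduction to Probability Theory and Its Applications*, volume II. Wiley, second edition, 1971.
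6. A. Gómez and O. A. Prokopyev. A mixed-integer fractional optimization approach to best subset selection. *INFORMS Journal on Computing*, 33(2):551–565, 2021.
7. C. Lacaux, A. Muller-Gueudin, R. Ranta, and S. Tindel. Convergence and performance of the peeling wavelet denoising algorithm. *Metrika*, 77:509–537, 2014.
8. F. R. Mikkelsen and N. R. Hansen. Degrees of freedom for piecewise Lipschitz estimators. arXiv:1601.03524, 2016.
9. R. Miyashiro and Y. Takano. Mixed integer second-order cone programming formulations for variable selection in linear regression. *European Journal of Operational Research*, 247(3):721–731, 2015.
10. D. Nualart. *The Malliavin Calculus and Related Topics*. Springer, second edition, 2006.
11. Ya. G. Sinai. Distribution of some functionals of the integral of a random walk. *Theoretical and Mathematical Physics*, 90:219–241, 1992.
12. T. Sun and C.-H. Zhang. Scaled sparse linear regression. *Biometrika*, 99(4):879–898, 2012.
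13. R. J. Tibshirani. Degrees of freedom and model search. arXiv:1402.1920, 2014.
14. P. Turner, R. Meka, and P. Rigollet. Balancing Gaussian vectors in high dimension. arXiv:1910.13972, 2019.
15. V. Vysotsky. The area of an exponential random walk and partial sums of uniform order statistics. *Journal of Mathematical Sciences*, 147, 2007.
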